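# SHARP WEIGHT MOMENT CONDITIONS FOR PARTICLE FILTERS ON LONG MODEL-GENERATED MEASUREMENT RECORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moment conditions on importance weights are known to ensure convergence of particle filters at a fixed time. We determine what they imply for the number of particles needed in a long run. The setting is the standard filter with multinomial resampling, measurements generated by the model, bounded model densities, and states and measurements whose moments of every order are bounded in time. If the weights have a bounded moment of order $r>1$, averaged over the model, then $T^{r/(r-1)+\varepsilon}$ particles give consistent estimates of the likelihood and of polynomially growing test functions, simultaneously at all $T$ steps. No mixing or filter stability is needed for this. The exponent cannot be lowered in general, so the seventh moment considered by Mbalawata & Särkkä (2014) corresponds to the exponent $7/6$. For stationary models, a moment of order above one is also necessary for any polynomial convergence rate. For stationary models with additive Gaussian noise, a $C^1$ measurement function, and predicted means of full support, the extended Kalman importance distribution meets this condition if and only if the measurement function is Lipschitz.

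***Index Terms***— Particle filter convergence, unbounded importance weights, moment conditions, long time horizon

## 1. INTRODUCTION

In tracking, navigation, and system identification, a hidden state has to be estimated from a record that may contain thousands of measurements. We describe the state $X_t\in\mathbb R^n$ and the measurement $Y_t\in\mathbb R^m$ by

$$X_0\sim\pi_0,\qquad X_t\sim f(\cdot\mid X_{t-1}),\qquad Y_t\sim g(\cdot\mid X_t),\tag{1}$$

where $f$ and $g$ are densities with respect to the Lebesgue measure. The quantities of interest are the filtering distribution $\pi_{t|t}$, which is the law of $X_t$ given $Y_{1:t}$, and the likelihood $Z_t=p(Y_{1:t})$, with $Z_0=1$.

Write $(\nu,\phi)=\int\phi\,\mathrm d\nu$, let $\Pi_t$ be the law of the path $X_{0:t}$ given $Y_{1:t}$, and put $p_t=Z_t/Z_{t-1}$. For a function $F$ of the path, define

$$\mathcal K_tF(x_{0:t-1})=\int F(x_{0:t})\,f(x_t\mid x_{t-1})\,g(Y_t\mid x_t)\,\mathrm dx_t .$$

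The Bayesian filtering equations then read

$$(\Pi_t,F)=(\Pi_{t-1},\mathcal K_tF)/p_t .\tag{2}$$

This paper asks which importance distributions allow a particle filter to follow (2) for $T$ steps with a number of particles that is polynomial in $T$, and what the degree of the polynomial is. Throughout, the measurements are generated by (1). Unless stated otherwise, $\mathrm E$ and $\mathrm P$ refer to both the model and the algorithm.

## 2. PARTICLE FILTERING

A particle filter draws $N$ states from an importance density $q(x\mid x',y)$, which is positive wherever $fg$ is, and gives them the weights

$$w(x,x',y)=\frac{g(y\mid x)\,f(x\mid x')}{q(x\mid x',y)} .\tag{3}$$

The classical theory assumes that $w$ is bounded [1]. Hu, Schön, and Ljung [2] obtained $L^4$ bounds for unbounded test functions with a modified filter. Mbalawata and Särkkä [3] proposed to replace boundedness of $w$ by a condition on its seventh moment, and left practical examples for future work. They later treated the standard filter and bounded test functions under second and fourth moments [4]. Finer results for a single importance sampling step are given in [5]. In [2–4] the measurements are fixed, and the constants have no useful bound in $t$.

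Most results on long horizons rely on mixing or drift conditions. Under such conditions, $N$ proportional to $T$ controls the likelihood [6, 7], and $N$ proportional to $\log T$ can control the filter at all steps [8, 9].

The closest earlier result is that of Lindsten, Douc, and Moulines [10]. For model-generated measurements and a bounded transition density, they show that polynomially many particles keep the minorization constant of the particle Gibbs sampler away from zero in probability. Their conditions involve the supremum of $w$, so the weights must be bounded. We take from them the idea of using the law of the measurements in place of mixing. We also truncate the weights under the target distribution, as Chatterjee and Diaconis [11] do for importance sampling. Golowich et al. [12] bound the bias of sequential Monte Carlo in terms of the tails of look-ahead ratios. Here such tails are derived from the one-step weights.

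Our results, all under Assumptions 4.1 and 4.2 below, are the following.

- A weight moment of order $r$ bounds the fourth moment of the largest error up to time $T$, capped at one, by $CT/N^\theta$ for every $\theta<1-1/r$. A drift condition on $q$ removes the cap for the filter error (Theorem 4.5).
- For stationary models, $r>1$ is necessary for any polynomial rate (Theorem 5.1).
- For each $r$, the bound is attained by a linear model, up to an arbitrarily small power of $N$ (Theorem 5.2).
- For additive Gaussian models, the condition can be decided for the extended Kalman importance distribution, and for sigma-point importance distributions with polynomial measurement functions (Theorem 6.1).

## 3. STANDARD PARTICLE FILTER

We study Algorithm 1, which has no threshold or regeneration step. The paths are kept only for the analysis.

**Algorithm 1** Standard Particle Filter

1. Set $\Pi_0^N=\pi_0$, $Z_0^N=1$, and $t=1$.
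2. Draw $N$ paths $x^i_{0:t-1}$ independently from $\Pi^N_{t-1}$. Extend them independently by $x_t^i\sim q(\cdot\mid x^i_{t-1},Y_t)$.
3. Compute $w_t^i=w(x_t^i,x_{t-1}^i,Y_t)$ and $Z_t^N=Z^N_{t-1}\,N^{-1}\sum_iw_t^i$.
4. Let $\Pi_t^N$ be the probability measure proportional to $\sum_iw_t^i\delta_{x^i_{0:t}}$, using equal weights if all $w^i_t$ vanish. Let $\pi^N_{t|t}$ be its last marginal.
5. Increase $t$ by one and go to step 2.

Put $M_t=Z_t^N/Z_t$ and $\mu_t^N=M_t\Pi_t^N$. Then

$$(\mu_t^N,F)=\frac{M_{t-1}}{Np_t}\sum_{i=1}^Nw_t^i\,F(x^i_{0:t}).\tag{4}$$

Given the measurements and the earlier particles, the terms of (4) are i.i.d., and the mean of (4) is $(\mu^N_{t-1},\mathcal K_tF)/p_t$. Comparison with (2) gives the well-known unbiasedness property [1]

$$\mathrm E[(\mu_t^N,F)\mid Y_{1:t}]=(\Pi_t,F).\tag{5}$$

We measure the errors of the filter and of the likelihood by

$$\Delta_T(\phi)=\max_{1\le t\le T}\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|,\qquad \Lambda_T=\max_{1\le t\le T}|M_t-1| .$$

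## 4. CONVERGENCE RESULT

The following two assumptions are in force in all of our theorems. Constants $C,c>0$ may change from line to line and never depend on $N$ or $T$.

**Assumption 4.1.** *There are finite constants such that $f\le c_f$ and $g\le c_g$.*

**Assumption 4.2.** *For every $k$, both $\sup_{t\ge0}\mathrm E|X_t|^k$ and $\sup_{t\ge1}\mathrm E|Y_t|^k$ are finite.*

The next assumption is needed only for the second part of Theorem 4.5.

**Assumption 4.3.** *For some norm on $\mathbb R^n$ and some $\lambda_0\in[0,1)$, and for every $k$, there is $C_k$ such that*
$$\int(|x|-\lambda_0|x'|)_+^k\,q(x\mid x',y)\,\mathrm dx\le C_k(1+|y|)^{C_k}\quad\text{for all }x',y .$$

Let $W_t=w(X_t,X_{t-1},Y_t)$ be the weight that the true trajectory would receive. We define the *critical order* of the weights by

$$r_*=1+\sup\Big\{\delta\ge0:\ \sup_t\mathrm E\,W_t^\delta<\infty\Big\}\in[1,\infty].\tag{6}$$

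It can be found without solving the filtering problem.

**Remark 4.4.** Let $J_r(x',y)=\int w^r q\,\mathrm dx$ be the conditional weight moment used in [3, 4]. By (3),
$$\mathrm E[W_t^{r-1}\mid X_{t-1}=x']=\int J_r(x',y)\,\mathrm dy,$$
so $r_*$ is the critical order of these moments averaged over the model. If $J_r(x',y)\le C(1+|x'|+|y|)^k$ for some $k$, then the expectation of $W_t^{r-1}(1+|X_{t-1}|+|Y_t|)^{-k-m-1}$ is bounded in $t$. Hölder's inequality and Assumption 4.2 then give $r_*\ge r$. In particular, a bounded seventh moment gives $r_*\ge7$.

**Theorem 4.5.** *Suppose that Assumptions 4.1 and 4.2 hold and that $r_*>1$. Let $0<\theta<1-1/r_*$, and let $\phi$ be measurable with at most polynomial growth. Then there is $C$ such that the following hold for all $N,T\ge1$.*

*i. The errors satisfy*
$$\mathrm E\big[\min\{1,\Delta_T(\phi)\}^4\big]+\mathrm E\big[\min\{1,\Lambda_T\}^4\big]\le C\,\frac T{N^\theta}.\tag{7}$$

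*ii. If Assumption 4.3 also holds, then*
$$\mathrm E\Big[\max_{1\le t\le T}\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|^4\Big]\le C\,\frac T{N^\theta}.\tag{8}$$

*Consequently, $\Delta_T(\phi)$ and $\Lambda_T$ tend to zero in probability as $T\to\infty$ whenever $N\ge T^\kappa$ with $\kappa>1+1/(r_*-1)$.*

*Proof.* Let $\mathcal K_{s,t}=\mathcal K_{s+1}\cdots\mathcal K_t$, with $\mathcal K_{t,t}$ the identity, and let $\beta_{s,t}(x_s)=\mathcal K_{s,t}1=p(Y_{s+1:t}\mid x_s)$. Define the look-ahead weights of a path and their sum by

$$H_{s,t}=w(x_s,x_{s-1},Y_s)\,\beta_{s,t}(x_s)\,\frac{Z_{s-1}}{Z_t},\qquad \bar H_t=\sum_{s=1}^tH_{s,t}.$$

We show that the filter concentrates exponentially on the paths with $\bar H_t\ll N$, that the true trajectory is usually such a path, and that the other paths carry little mass at all times.

**Lemma 4.6.** *Fix the measurements, with $Z_t>0$, and let $\sigma>0$. Let $\psi$ be a function of $x_{0:t}$ with $|\psi|\le I:=1\{\bar H_t\le\sigma N\}$. Then for $0<\eta\le1$,*
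$$\mathrm P\Big(|(\mu_t^N-\Pi_t,\psi)|>\eta,\ \max_{s<t}M_s\le2\ \Big|\ Y_{1:t}\Big)\le2e^{-\eta^2/(32\sigma)}.$$

*Proof.* All expectations are conditional on the measurements. Put $\lambda=\eta/(16\sigma)$, so that $8\lambda\sigma\le1$. For $0\le s\le t$, define the following functions of $x_{0:s}$:

$$b_s=\frac{Z_s}{Z_t}\mathcal K_{s,t}I,\qquad u_s=\frac{Z_s}{Z_t}\mathcal K_{s,t}\Big[\lambda\psi+\frac{8\lambda^2}N\,I\sum_{j=s+1}^tH_{j,t}\Big].$$

Then $|u_s|\le(\lambda+8\lambda^2\sigma)b_s\le2\lambda b_s$. For $s\ge1$ we also have $wb_s/p_s\le H_{s,t}$, and $b_s=0$ wherever $H_{s,t}>\sigma N$.

By (4), $(\mu_s^N,u_s)$ is a sum of $N$ terms that, given the earlier particles, are independent copies of $\zeta=M_{s-1}wu_s/(Np_s)$. If $M_{s-1}\le2$, the preceding bounds give

$$|\zeta|\le4\lambda\sigma\le1,\qquad \zeta^2\le\frac{M_{s-1}w}{Np_s}\cdot\frac{8\lambda^2H_{s,t}b_s}N .$$

Since $e^\zeta\le1+\zeta+\zeta^2$ for $|\zeta|\le1$, the conditional mean of $\exp(\mu_s^N,u_s)$ is then at most

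$$\exp\Big\{\frac1{p_s}\Big(\mu^N_{s-1},\mathcal K_s\Big[u_s+\frac{8\lambda^2}NH_{s,t}b_s\Big]\Big)\Big\}=\exp(\mu^N_{s-1},u_{s-1}).$$

The equality holds because $H_{s,t}$ depends on the path only through $x_{0:s}$ and can be moved inside $\mathcal K_{s,t}$. Applying this for $s=t,\dots,1$ gives

$$\mathrm E\Big[1\Big\{\max_{s<t}M_s\le2\Big\}e^{\lambda(\mu_t^N,\psi)}\Big]\le e^{(\pi_0,u_0)}\le e^{\lambda(\Pi_t,\psi)+8\lambda^2\sigma}.$$

Markov's inequality for $\psi$ and for $-\psi$ completes the proof. ■

The next lemma takes the place of a mixing assumption.

**Lemma 4.7.** *Let $D_s=\sup_{t\ge s}\beta_{s,t}(X_s)Z_{s-1}/Z_t$. Then $\sup_s\mathrm E\,D_s^\rho<\infty$ for every $\rho\in(0,1)$.*

*Proof.* Fix $K\ge1$ and condition on $Y_{1:s-1}$. Let $\nu(x)$ be the conditional density of $X_s$, and let $k(y,z)$ be that of $(Y_s,X_{s+1})$. Let $\tau$ be the first $t\ge s$ with

$$\beta_{s,t}(X_s)>K\,p(Y_{s:t}\mid Y_{1:s-1}).$$

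The event $\{\tau=t\}$ depends only on $(X_s,Y_{s:t})$. Let $E=\{k(Y_s,X_{s+1})\ge2c_f/K\}$. On $E$ we have $f(z\mid x)\le(K/2)\,k(y_s,z)$, where $z$ is the value of $X_{s+1}$. Therefore

$$\begin{aligned}
\mathrm P(\tau=t,E)&=\int1_{\{\tau=t\}}1_E\,\nu(x)g(y_s\mid x)f(z\mid x)\,p(y_{s+1:t}\mid X_{s+1}=z)\,\mathrm dz\,\mathrm dx\,\mathrm dy_{s:t}\\
&\le\frac K2\int1_{\{\tau=t\}}\,\nu(x)g(y_s\mid x)\,p(y_{s:t}\mid Y_{1:s-1})\,\mathrm dx\,\mathrm dy_{s:t}\\
&\le\frac12\int1_{\{\tau=t\}}\,\nu(x)g(y_s\mid x)\,\beta_{s,t}(x)\,\mathrm dx\,\mathrm dy_{s:t}=\frac12\mathrm P(\tau=t).
\end{aligned}$$

Summing over $t$ gives $\mathrm P(D_s>K)\le2\mathrm P(E^c)$. For any ball $B\subset\mathbb R^{m+n}$,
$$\mathrm P(E^c)\le\mathrm P((Y_s,X_{s+1})\notin B)+2c_f\operatorname{vol}(B)/K .$$
Remove the conditioning and take $B$ centred at the origin with radius $K^\gamma$. Assumption 4.2 gives $\mathrm P(D_s>K)\le CK^{-1+(m+n)\gamma}$ for every $\gamma>0$, uniformly in $s$. ■

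Let $\mathcal F_t$ be generated by $Y_{1:t}$ and all particles drawn up to step $t$.

**Lemma 4.8.** *The process $M_t$ is an $\mathcal F_t$-martingale. If $F_t(x_{0:t},y_{1:t})\in[0,1]$ is nondecreasing in $t$, then $(\mu_t^N,F_t)$ and $(\Pi_t,F_t)$ are submartingales with mean $\mathrm E\,F_t(X_{0:t},Y_{1:t})$.*

*Proof.* Given $\mathcal F_{t-1}$ and $Y_t$, the mean of $(\mu^N_t,F_t)$ is $(\mu^N_{t-1},\mathcal K_tF_t)/p_t$. Given $\mathcal F_{t-1}$, the measurement $Y_t$ has density $p(y\mid Y_{1:t-1})$, which cancels the factor $1/p_t$. Hence

$$\mathrm E[(\mu_t^N,F_t)\mid\mathcal F_{t-1}]=\Big(\mu^N_{t-1},\iint F_t\,f\,g\,\mathrm dx_t\,\mathrm dy_t\Big)\ge(\mu^N_{t-1},F_{t-1}),$$

with equality when $F_t\equiv1$. The values of $y_t$ at which the density vanishes contribute nothing almost surely, since by (5) their contribution has mean zero. The same computation applies to $\Pi_t$, and the means follow from (5). ■

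We return to the theorem. Choose $\vartheta\in(\theta,1-1/r_*)$ and put $\gamma=(\vartheta-\theta)/4$. As $1/\vartheta>1+1/(r_*-1)$, there are $\delta<r_*-1$ and $\rho<1$ with $1/\vartheta=1/\delta+1/\rho$. Hölder's inequality and Lemma 4.7 give

$$\sup_s\mathrm E\,(W_sD_s)^\vartheta<\infty .\tag{9}$$

Let $B_t=\{\max_{u\le t}\bar H_u>\sigma N\}$. Its indicator is a function of $(x_{0:t},Y_{1:t})$ and is nondecreasing in $t$. Along the true trajectory, $\bar H_u\le\sum_{s\le T}W_sD_s$ for all $u\le T$. Since $\vartheta<1$, Markov's inequality and (9) give

$$\mathrm P(X_{0:T}\in B_T)\le CT(\sigma N)^{-\vartheta}.\tag{10}$$

Fix $\epsilon\in(0,1]$ and set
$$L=N^\gamma,\qquad\eta=\frac\epsilon{6L},\qquad\sigma=\eta^2N^{-\gamma},\qquad\phi_L=\phi\,1\{|\phi|\le L\},$$
where $\phi$ is evaluated at the last state of the path. Consider three events.

(a) For all $t\le T$, $(\mu_t^N+\Pi_t,1_{B_t})\le\eta$. By Lemma 4.8, Doob's inequality, and (10), this fails with probability at most $CT\eta^{-1}(\sigma N)^{-\vartheta}\le CT\epsilon^{-3}N^{-\theta}$.

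(b) For all $t\le T$, $(\mu_t^N+\Pi_t,|\phi-\phi_L|)\le\eta L$. By (5) and Assumption 4.2, each left-hand side has mean at most $C/N$. Hence this fails with probability at most $CT/(\epsilon N)$.

(c) For all $t\le T$ such that $\max_{s<t}M_s\le2$, we have $|(\mu_t^N-\Pi_t,\psi)|\le\eta$ both for $\psi=1_{B_t^c}$ and for $\psi=1_{B_t^c}\phi_L/L$. By Lemma 4.6, this fails with probability at most $4T\exp(-N^\gamma/32)\le CT/N$.

On the intersection of these events, induction from $M_0=1$ gives, for all $t\le T$,
$$|M_t-1|\le2\eta\le\epsilon/3,\qquad|(\mu_t^N-\Pi_t,\phi_L)|\le2\eta L .$$
Since $\Pi_t^N=\mu_t^N+(1-M_t)\Pi_t^N$, the filter error for $\phi_L$ is at most $4\eta L$. Since $\Pi_t^N\le2\mu_t^N$, the error for $\phi-\phi_L$ is at most $2\eta L$. Thus

$$\mathrm P\big(\max\{\Delta_T(\phi),\Lambda_T\}>\epsilon\big)\le CT\epsilon^{-3}N^{-\theta},$$

with $C$ independent of $\epsilon$. Integration against $4\epsilon^3\,\mathrm d\epsilon$ over $(0,1]$ proves (7).

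For part ii, let $R_t$ be the largest norm of the $N$ states drawn for time $t$. Then $R_t\le\lambda_0R_{t-1}+\max_i(|x_t^i|-\lambda_0|x^i_{t-1}|)_+$. Assumptions 4.2 and 4.3 and Minkowski's inequality give $\sup_t\mathrm E\,R_t^k\le C_kN$ for every $k\ge1$. As $\phi$ grows polynomially, $\mathrm E\,\Delta_T(\phi)^k\le C'_kTN$ for every $k\geq1$. For $L\ge1$ and $k>4$,

$$\mathrm E\,\Delta_T(\phi)^4\le L^4\,\mathrm E\min\{1,\Delta_T(\phi)\}^4+C'_kL^{4-k}TN .$$

Apply (7) with $\vartheta$ in place of $\theta$, take $L=N^\gamma$, and choose $k$ large. This proves (8). ■

## 5. CONVERSE RESULTS

We call the model *stationary* if $\pi_0$ is invariant for $f$. The first converse applies to every importance distribution.

**Theorem 5.1.** *Suppose that Assumptions 4.1 and 4.2 hold and that the model is stationary.*

*i. Let $\psi(x)$ be the arctangent of the first coordinate of $x$. If for some $b>0$ we have $\mathrm E\min\{1,\Delta_1(\phi)\}^4=O(N^{-b})$ both for $\phi=\psi$ and for $\phi=\psi^2$, then $r_*>1$. The same conclusion holds if $\mathrm E\min\{1,\Lambda_1\}^4=O(N^{-b})$.*

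*ii. Suppose in addition that the strong mixing coefficients $\alpha(\ell)$ of the state process decay geometrically. If $0<\kappa<1/(r_*-1)$, where $1/0=\infty$, then there are horizons $T_j\to\infty$ such that $Z^N_{T_j}/Z_{T_j}\to0$ in probability for $N=\lceil T_j^\kappa\rceil$.*

Theorems 4.5 and 5.1 give a dichotomy for these stationary models. Either (7) holds for some $\theta>0$ at all horizons, or there is no polynomial rate even at the first step.

They also locate the degree of the polynomial. Let $\kappa_*$ be the infimum of the $\kappa>0$ for which $Z_T^N/Z_T\to1$ in probability with $N=\lceil T^\kappa\rceil$. Under the hypotheses of part ii,

$$\frac1{r_*-1}\le\kappa_*\le\frac1{r_*-1}+1 .\tag{11}$$

*Proof of Theorem 5.1.* For part i, fix a small $\gamma>0$, let $K$ be large, and take $N=\lceil K^{1-2\gamma}\rceil$. Then $K>2Nc_g$. Let $E$ be the union of the disjoint events
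$$\Big\{K<w_1^i\le2K,\ \sum_{j\ne i}w_1^j\le2Nc_g\Big\},\qquad i=1,\dots,N.$$
Given $Y_1=y$, the weights are i.i.d. with mean $p(y)\le c_g$. Markov's inequality and (3) give

$$\mathrm P(E\mid y)\ge\frac N2\,\mathrm P(K<w_1^1\le2K\mid y)\ge\frac{Np(y)}{4K}\,\mathrm P(K<W_1\le2K\mid y).\tag{12}$$

Let $v(y)=\operatorname{Var}(\psi(X_1)\mid Y_1=y)$ and $A=\{y:\ p(y)\ge K^{-\gamma},\ v(y)\ge K^{-\gamma}\}$. On $E$, one particle carries all but a fraction $CK^{-2\gamma}$ of the weight, so the variance of $\psi$ under $\pi^N_{1|1}$ is at most $CK^{-2\gamma}$. If also $Y_1\in A$, then one of $\Delta_1(\psi)$ and $\Delta_1(\psi^2)$ is at least $cK^{-\gamma}$. Moreover, $M_1\ge2$ on $E$. Under either hypothesis, therefore, $\mathrm P(E,\,Y_1\in A)\le CK^{4\gamma}N^{-b}$. Together with (12), this gives

$$\mathrm P(K<W_1\le2K)\le CK^{7\gamma-b(1-2\gamma)}+\mathrm P(Y_1\notin A).\tag{13}$$

For $L\ge1$ and $\epsilon>0$ we have $\mathrm P(p(Y_1)<\epsilon)\le C/L+CL^m\epsilon$. The density of $(X_1,Y_1)$ is at most $c_fc_g$, and the arctangent has slope at least $1/(1+L^2)$ on $[-L,L]$. Hence Chebyshev's inequality gives
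$$\tfrac34\,\mathrm P(v(Y_1)<\epsilon)\le\mathrm P\big(|\psi(X_1)-(\pi_{1|1},\psi)|\le2\sqrt\epsilon\big)\le C/L+CL^{n+m+1}\sqrt\epsilon .$$
Take $\epsilon=K^{-\gamma}$ and let $L$ be a small power of $K$. For small $\gamma$, both terms on the right of (13) are then bounded by a negative power of $K$. Summing over dyadic $K$ gives $\mathrm E\,W_1^\delta<\infty$ for some $\delta>0$. By stationarity, $r_*>1$.

For part ii, we first prove that for $0<\epsilon<1$,

$$\mathrm P(M_T\ge\epsilon)\le2\epsilon+\frac1\epsilon\,\mathrm P\Big(\max_{t\le T}W_t\le\frac{c_gN}{\epsilon^3}\Big).\tag{14}$$

Since $M_t$ is a nonnegative martingale, each of the events
$$\Big\{\max_{t\le T}M_t>1/\epsilon\Big\},\qquad\Big\{\min_{t\le T}M_t<\epsilon^2,\ M_T\ge\epsilon\Big\}$$
has probability at most $\epsilon$. Outside them, $M_T\ge\epsilon$ implies that $\sum_iw_t^i/(Np_t)=M_t/M_{t-1}\le\epsilon^{-3}$ for all $t\le T$. As $p_t\le c_g$, no weight then exceeds $c_gN/\epsilon^3$. In that case $M_T=(\mu_T^N,F)$, where $F$ is the indicator of the paths whose weights all obey this bound. Markov's inequality and (5) give (14).

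Choose $r_*-1<\delta<\delta'<1/\kappa$. By (6), there are $K_j\to\infty$ with $\mathrm P(W_1>K_j)\ge K_j^{-\delta}$. Put $T_j=\lceil K_j^{\delta'}\rceil$ and $\ell=\lceil\log^2T_j\rceil$. Given the states, the $W_t$ are independent, and the law of $W_t$ depends only on $(X_{t-1},X_t)$. Keeping every $\ell$th time and using the covariance inequality for bounded variables, we get
$$\mathrm P\Big(\max_{t\le T_j}W_t\le K_j\Big)\le(1-K_j^{-\delta})^{\lfloor T_j/\ell\rfloor}+4T_j\,\alpha(\ell-1)\to0 .$$
Since $N=o(K_j)$, the claim follows from (14). ■

The second converse shows that Theorem 4.5 is sharp jointly in $N$ and $T$.

**Theorem 5.2.** *For every $r\in(1,\infty)$ there are a stationary, geometrically mixing linear model and an importance distribution that satisfy Assumptions 4.1–4.3, have $J_r$ bounded and $r_*=r$, and have the following property. For every $\theta\in(1-1/r,1)$ there are $c>0$ and $N_0$ such that*

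$$\mathrm P\Big(\Delta_T(\phi)\ge1\ \text{ and }\ Z_T^N\le\tfrac12Z_T\Big)\ge c\min\Big\{1,\frac T{N^\theta}\Big\}\tag{15}$$

*for all $T\ge2$ and $N\ge N_0$, where $\phi$ is a coordinate of the state. In particular, $\kappa_*=r/(r-1)$.*

*Proof.* Let $U_t$ be standard exponential and $\xi_t,\zeta_t$ standard normal, all independent. Consider
$$X_t=(U_t,V_t),\qquad V_t=U_{t-1}+\xi_t,\qquad Y_t=V_t+\zeta_t,\qquad\phi(u,v)=v .$$
The state process is stationary and 1-dependent. Put $\theta_0=1-1/r$. Let $q$ draw $v$ from its true transition density and, independently, draw $u>0$ from
$$q_0(u)\propto(1+u)^{2/(r-1)}e^{-u/\theta_0}.$$
Then $w=g\,e^{-u}/q_0(u)$ and $J_r\le C\int_0^\infty(1+u)^{-2}\mathrm du$, while $\mathrm E\,W_t^\delta=\infty$ for $\delta>r-1$. Assumption 4.3 holds with the norm $|u|+|v|/2$ and $\lambda_0=1/2$.

Put $\ell=\log N$, $\gamma=(\theta-\theta_0)/6$, and $\tau=\min\{t\ge1:U_t>\theta\ell\}$. Then
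$$\mathrm P(\tau<\min\{T,N\})\ge c\min\{1,TN^{-\theta}\}.$$
The $u$-components of the particles are drawn independently of the true trajectory. The probability that one of the $N$ draws at time $\tau$ exceeds $(\theta_0+\gamma)\ell$ is at most $C\ell^{2/(r-1)}N^{-\gamma/\theta_0}$, which tends to zero. Hence, for large $N$, the event
$$E=\Big\{\tau<\min\{T,N\},\ \max_iu_\tau^i\le(\theta_0+\gamma)\ell\Big\}$$
has probability at least $c\min\{1,TN^{-\theta}\}$.

Outside an event of probability $O(1/N)$, the following hold for all $t\le\min\{T,N\}$.

- The variables $\xi_t$, $\zeta_t$, $\mathrm E[\zeta_t\mid Y_{1:t}]$, and all normal increments of the particles are at most $\gamma\ell$ in absolute value. All of them are sub-Gaussian, the third by Jensen's inequality.
- We have $N^{-1}\sum_ie^{-u_t^i}/q_0(u_t^i)\le N^2$ and $M_t\le N$, by the inequalities of Markov and Doob.
- We have $p_t\ge N^{-3}$, because $\mathrm P(p_t<N^{-3})\le\mathrm P(|Y_t|>N)+2N^{-2}$.

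When these hold together with $E$, every particle at time $\tau+1$ has $v\le(\theta_0+2\gamma)\ell$, whereas $Y_{\tau+1}\ge(\theta_0+4\gamma)\ell$. The posterior mean of $V_t$ is $Y_t-\mathrm E[\zeta_t\mid Y_{1:t}]$, which is at least $(\theta_0+3\gamma)\ell$ at $t=\tau+1$. Thus, for large $N$,
$$\Delta_T(\phi)\ge\gamma\ell\ge1,\qquad M_{\tau+1}\le N^6e^{-2\gamma^2\ell^2}\le1/N .$$
By optional stopping, $\mathrm P(\min_{t\le T}M_t\le1/N,\ M_T>1/2)\le2/N$. Since $\theta<1$, the exceptional probabilities are negligible compared with $\mathrm P(E)$, and (15) follows.

If $0<\kappa<r/(r-1)$, we may choose $\theta$ with $\kappa\theta<1$. Then (15) stays bounded away from zero for $N=\lceil T^\kappa\rceil$. With Theorem 4.5, this gives $\kappa_*=r/(r-1)$. ■

In particular, neither a bounded second moment nor a bounded seventh moment makes $N\propto T$ sufficient. The sharp exponents are $2$ and $7/6$.

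**Remark 5.3.** For $1<r\le2$, the lower end of (11) is attained as well. Take i.i.d. exponential states, the importance density $q_0$, and measurements that are uniform on $[0,1]$ and independent of the states. Then $D_s=1$, so (9) holds for every $\vartheta<r-1$. The proof of Theorem 4.5 and (11) give $\kappa_*=1/(r-1)$.

## 6. KALMAN IMPORTANCE DISTRIBUTIONS

We now apply the criterion to the importance distributions obtained by local linearization [13] and by sigma-point rules, as in [14]. It is known that Gaussian importance densities can give weights of infinite variance, and Student's $t$ densities are a classical remedy [15, 16]. The question here is whether there is any moment of order above one.

Consider the model

$$X_t=a(X_{t-1})+\xi_t,\qquad Y_t=h(X_t)+\zeta_t,\tag{16}$$

with independent nondegenerate Gaussian noises. After linear changes of coordinates, both noises are standard normal.

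Write $z=a(x')$ for the predicted mean. The *extended Kalman rule* sets $b=h(z)$, $A=Dh(z)$, and $\Omega=0$. A *sigma-point rule* uses finitely many points $e_j$ with weights $\omega_j>0$ such that $\sum\omega_j=1$, $\sum\omega_je_j=0$, and $\sum\omega_je_je_j^{\mathsf T}=I$. It sets
$$b=\sum_j\omega_jh(z+e_j),\qquad A=\sum_j\omega_jh(z+e_j)e_j^{\mathsf T},\qquad\Omega=\sum_j\omega_jd_jd_j^{\mathsf T},$$
where $d_j=h(z+e_j)-b-Ae_j$. In both cases $q$ is normal with mean $z+G(y-b)$ and covariance $S$, where

$$G=A^{\mathsf T}(I+\Omega+AA^{\mathsf T})^{-1},\qquad S^{-1}=I+A^{\mathsf T}(I+\Omega)^{-1}A .\tag{17}$$

**Theorem 6.1.** *Let the model (16) be stationary and satisfy Assumption 4.2. Let $h$ be continuously differentiable, and let the law of $a(X_0)$ have support $\mathbb R^n$.*

*i. For the extended Kalman rule, $r_*>1$ if and only if $h$ is globally Lipschitz.*

*ii. For a sigma-point rule, $r_*>1$ if $h$ is globally Lipschitz. If $h$ is a polynomial, then $r_*>1$ if and only if $h$ is affine.*

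*iii. Suppose that $Dh$ has polynomial growth. If, for either rule, the normal density is replaced by a Student's $t$ density with the same location and scale matrix and fixed degrees of freedom, then $r_*=\infty$.*

*Proof.* From (17) we get $G=SA^{\mathsf T}(I+\Omega)^{-1}$, and hence
$$\|S^{-1/2}G\|\le1,\qquad I\preceq S^{-1}\preceq(1+\|A\|^2)I .$$
With $z=a(X_0)$ and $\Gamma=S^{-1/2}\big(\xi_1-G(h(z+\xi_1)+\zeta_1-b)\big)$, we have

$$W_1=C\,(\det S)^{1/2}\exp\Big\{\tfrac12\big(|\Gamma|^2-|\xi_1|^2-|\zeta_1|^2\big)\Big\},\qquad|\Gamma|\le(1+\|A\|)|\xi_1|+|Y_1-b| .\tag{18}$$

If $h$ is Lipschitz, then for both rules $A$ is bounded and $|\Gamma|\le C(1+|\xi_1|+|\zeta_1|)$. Thus $\mathrm E\,W_1^\delta<\infty$ for small $\delta>0$. In part iii, the weight is at most $c_fc_g/q$, which is bounded by a polynomial in $|\Gamma|$. By (18), $\Gamma$ has all moments, so $r_*=\infty$.

It remains to prove necessity. Suppose that $\mathrm E\,W_1^\delta<\infty$ for some $\delta>0$. By Fubini's theorem, for almost every $z$ there is a value of $\zeta_1$ for which the integral over $\xi_1$ is finite. As a function of $x=z+\xi_1$, the vector $\Gamma$ differs by a constant from $\Xi_z(x)=S^{-1/2}(x-Gh(x))$. Using $|u+u'|^2\le2|u|^2+2|u'|^2$ twice, we obtain

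$$\int e^{\delta|\Xi_z|^2/4}\,\mathrm d\nu<\infty,\qquad\nu(\mathrm dx)=e^{-(1+\delta)|x|^2}\mathrm dx .\tag{19}$$

The measure $\nu$ does not depend on $z$. For a real function $\varphi$, define
$$[\varphi]=\inf\Big\{s>0:\ \int e^{\varphi^2/s^2}\mathrm d\nu<\infty\Big\}\in[0,\infty].$$
This functional is absolutely homogeneous and, by convexity, subadditive. For linear functions, $[u^{\mathsf T}x]=|u|/\sqrt{1+\delta}$. The set $\mathcal V=\{v\in\mathbb R^m:[v^{\mathsf T}h]<\infty\}$ is a subspace. Since it is finite-dimensional, $[v^{\mathsf T}h]\le C_h|v|$ on $\mathcal V$ for some $C_h$.

Let $u$ be a unit vector and put $v=G^{\mathsf T}S^{-1/2}u$, so that $|v|\le1$. Then
$$u^{\mathsf T}\Xi_z=(S^{-1/2}u)^{\mathsf T}x-v^{\mathsf T}h,$$
and (19) gives $[u^{\mathsf T}\Xi_z]\le2/\sqrt\delta$. Subadditivity shows first that $v\in\mathcal V$, and then that $|S^{-1/2}u|\le\sqrt{1+\delta}\,(2/\sqrt\delta+C_h)$. Hence, for almost every $z$,

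$$\|S^{-1}\|\le C,\qquad\operatorname{range}G^{\mathsf T}\subset\mathcal V ,\tag{20}$$

with $C$ independent of $z$. By continuity and full support, (20) holds for every $z$.

For the extended Kalman rule, $S^{-1}=I+Dh^{\mathsf T}Dh$. Thus $Dh$ is bounded, which proves part i.

For part ii, let $h$ be a polynomial. A polynomial of degree at least two grows at least quadratically on an open cone, so $\mathcal V$ consists of the $v$ for which $v^{\mathsf T}h$ is affine. For such $v$, all $v^{\mathsf T}d_j$ vanish, and so $\Omega v=0$. By (17) and (20), $(I+AA^{\mathsf T})G^{\mathsf T}=A$. Therefore $G^{\mathsf T}=A(I+A^{\mathsf T}A)^{-1}$, and the range of $A$ lies in $\mathcal V$ for every $z$.

Suppose that $v\ne0$ is orthogonal to $\mathcal V$. Then $\varphi=v^{\mathsf T}h$ has degree $k\ge2$, and
$$0=A^{\mathsf T}v=\sum_j\omega_j\varphi(z+e_j)e_j=\nabla\varphi(z)+(\text{terms of degree at most }k-2).$$
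This is impossible, because $\nabla\varphi$ has degree $k-1$. Hence $\mathcal V=\mathbb R^m$, and $h$ is affine. ■

## 7. NUMERICAL EXAMPLE

We finish with a practical model of the kind asked for in [3], in which the weights are unbounded and the critical order can be computed. Let
$$X_t=\tfrac12X_{t-1}+\xi_t,\qquad Y_t=\sqrt s\,\sin X_t+\zeta_t$$
be stationary, with standard normal noises and $s>0$. We use the extended Kalman rule, so that $A=\sqrt s\cos z$. Up to a uniformly bounded term,
$$\Gamma=\sqrt{1+A^2}\,\xi_1-\frac A{\sqrt{1+A^2}}\,\zeta_1 .$$
Given $z$, this linear form has variance $1+\chi(A^2)$, where $\chi(u)=u+u/(1+u)$. By (18), $\mathrm E[W_1^\delta\mid z]$ is bounded in $z$ if $\delta\chi(s)<1$. It is infinite on a set of positive probability if $\delta\chi(s)>1$. Hence $r_*=1+1/\chi(s)$, and (11) becomes $\chi(s)\le\kappa_*\le\chi(s)+1$.

**Table 1.** Values computed from these formulas. The intervals are rounded outward.

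| $s$ | $r_*$ | Interval containing $\kappa_*$ |
|---|---|---|
| 0.05 | 11.24 | $[0.09,\ 1.10]$ |
| 0.5 | 2.20 | $[0.83,\ 1.84]$ |
| 1 | 1.67 | $[1.50,\ 2.50]$ |
| 10 | 1.09 | $[10.90,\ 11.91]$ |

The lower bound on the exponent grows linearly with the signal-to-noise ratio $s$. If the sine is replaced by any $C^1$ function that is not Lipschitz and has a polynomially growing derivative, such as $\sin(x^2)$ or $x^3$, then $\kappa_*=\infty$. In all of these cases, $T^{1+\varepsilon}$ particles suffice for the Student's $t$ version.

## 8. CONCLUSION

For models with bounded densities and bounded moments of all orders, and for measurements generated by the model, a weight moment of order $r>1$ makes $T^{r/(r-1)+\varepsilon}$ particles sufficient for $T$ steps. This needs no mixing assumption, and the exponent is sharp over the class. For stationary models, a moment of order above one is necessary as well as sufficient for polynomial convergence. Under the hypotheses of Theorem 6.1, the extended Kalman importance distribution has such a moment exactly when the measurement function is Lipschitz.

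The bounds are averages over the measurements, so they do not cover arbitrary fixed records or misspecified models. For an individual model, (11) determines the exponent only to within one.
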